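\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fE}{f_{\E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
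\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{On the global dual representability of affine-constrained nonconvex proximal problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affine-constrained proximal problem is dual-representable if its convex Lagrangian dual solves it exactly. For nonconvex functions, Hou, Tang, Toh and Wang established this property locally under regularity assumptions, and observed that it sometimes holds everywhere. We determine exactly when it holds for all data, for an arbitrary lower semicontinuous prox-bounded function $f$ and a given constraint operator $A$. The answer is read from one integer $\kappa(f,A)$, computed from the unconstrained proximal mapping. If $\kappa=0$, some instance has a duality gap. If $\kappa=1$, no instance has a gap, but some instance has a spurious local minimizer. If $\kappa\ge2$, neither occurs. It follows that, for every $f$, strong duality under all systems of $m$ affine equations is equivalent to the absence of spurious local minimizers under all systems of $m-1$ equations. Both are equivalent to $(m-1)$-connectedness of the sublevel sets and, on connected manifolds with $m\ge2$, to a pointwise curvature condition. The threshold is also computational. Below it, $O(m\log(1/\epsilon))$ unconstrained projections give a constrained projection to accuracy $\epsilon$. With one more constraint, every black-box method may need $\Omega(\epsilon^{-(n-m)})$ of them in dimension $n$. As applications, we find all globally representable constraint operators for low-rank and sparse projection.
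\end{abstract}

\noindent{\bf keywords:} Dual representability, Hidden convexity, Spurious local minimizer, Nonconvex proximal mapping

\section{Introduction}

Let $\bX$ and $\bY$ be Euclidean spaces with $n=\dim\bX$, let $f:\bX\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), and let $A:\bX\to\bY$ be linear. This paper concerns the proximal problem
\begin{equation}\label{P}
\min_{x\in\bX}\ \Big\{f_{\lambda,z}(x)\coloneqq\lambda f(x)+\frac12\|x-z\|^2\ \Big|\ Ax=b\Big\},\tag{P}
\end{equation}
with data $\lambda>0$, $z\in\bX$ and $b\in\bY$. We write $\E\coloneqq\{x\mid Ax=b\}$, $\F\coloneqq\E\cap\dom f$ and $\fE\coloneqq f+\delta_\E$, where $\delta$ denotes an indicator function. When $f=\delta_\K$ for a closed set $\K$, problem~\eqref{P} is the projection onto $\K\cap\E$. For rank, sparsity and orthogonality constraints, the unconstrained mapping $\Prox_{\lambda f}(z)\coloneqq\argmin f_{\lambda,z}$ is explicit, although $f$ is nonconvex. The difficulty lies in adding the equations $Ax=b$.

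\subsection{Global dual representation}

Hou, Tang, Toh and Wang~\cite{HTTW} approach~\eqref{P} through the inclusion
\begin{equation}\label{eq:inclusion}
0\in A\Prox_{\lambda f}(z+A^*y)-b.
\end{equation}
They call~\eqref{P} \emph{dual-representable} if~\eqref{eq:inclusion} has a solution $y$. Such a $y$ solves the convex dual problem, and each feasible point of $\Prox_{\lambda f}(z+A^*y)$ is a global solution of~\eqref{P}. For convex $f$, they characterize representability at every $z$ by a subdifferential sum rule. For nonconvex $f$, their theorem is local and needs prox-regularity and a qualification condition. They also point out that the conclusion can hold on the whole space, as it does for the sparse simplex. A local theorem does not tell us whether the dual can be trusted as a subroutine on arbitrary input. We therefore ask which pairs $(f,A)$ are dual-representable for all data.

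For a nonempty set $P$, let $\dir P\coloneqq\spn(P-P)$. Fix a range $\Lambda=(0,\bar\lambda)$ of admissible parameters, and define the \emph{index}
\begin{equation}\label{eq:index}
\kappa(f,A)\coloneqq\min\big\{\dim(\ker A\cap\dir P)\ \big|\ P=\Prox_{\lambda f}(v)\text{ is not a singleton},\ \lambda\in\Lambda,\ v\in\bX\big\},
\end{equation}
with $\min\emptyset=\infty$. We abbreviate $\kappa(f)\coloneqq\kappa(f,0)$. A local minimizer of~\eqref{P} is \emph{spurious} if it lies in $\F$ and is not a global minimizer. We prove the following trichotomy with no regularity assumption on $f$.
\begin{center}
\begin{tabular}{ll}
\toprule
$\kappa(f,A)=0$ & Some instance of~\eqref{P} has a duality gap.\\
$\kappa(f,A)=1$ & No instance has a gap, and some instance has a spurious local minimizer.\\
$\kappa(f,A)\ge2$ & No instance has a gap or a spurious local minimizer.\\
\bottomrule
\end{tabular}
\end{center}

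The closest general result known to us is due to Chandrasekaran, Duff, Rodriguez and Shu~\cite{CDRS}, who extend ideas from the study of numerical ranges~\cite{GJK} and rotation matrices~\cite{RSW}. They show that a problem on a compact space has no gap if its Lagrangian has a continuous selection of optimizers. For one constraint, they also give a criterion based on connected sets of optimizers. These conditions are sufficient, and our theorems supply converses in the proximal setting. Necessary and sufficient conditions of a facial type are known for quadratic programs~\cite{WK} and rank-constrained programs~\cite{LX}. The role of low-dimensional faces goes back to Dubins~\cite{Dubins}, and it also underlies the description of closed sets with convex linear images in~\cite{BCD}. For linear objectives on the Stiefel manifold, Song and Xia~\cite{SX} found one bound on the number of constraints for exactness, and a bound smaller by one for global optimality of nondegenerate second-order points. We show that a difference of exactly one constraint separates strong duality from the absence of spurious local minimizers for every $f$.

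Intersections of a set with balls have a long history outside optimization. Their connectedness is studied in approximation theory~\cite{AT}, and their homology in the theory of the two-piece property and taut submanifolds~\cite{Banchoff,CR}. We borrow from the latter the use of squared distance functions as Morse functions.

\subsection{Contributions}

\begin{enumerate}
\item We characterize global dual representability of a given pair $(f,A)$, both for one value of $\lambda$ (Theorem~\ref{thm:fixed}) and for all $\lambda\in\Lambda$ (Theorem~\ref{thm:index}). For semialgebraic $f$, the latter holds if and only if, for almost every $z$, the Lagrangian has a unique minimizer at every multiplier.

\item We show that the index gives the exact degree of connectedness of the sublevel sets of~\eqref{P}, and we deduce the trichotomy (Theorem~\ref{thm:landscape}).

\item We prove that strong duality with $m$ arbitrary constraints is equivalent to the absence of spurious local minimizers with $m-1$ arbitrary constraints. We add equivalent topological, measure-theoretic and curvature conditions (Theorems~\ref{thm:all} and~\ref{thm:curv}).

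\item We classify all globally representable operators for the low-rank and sparse sets considered in~\cite{HTTW} (Corollaries~\ref{cor:rank} and~\ref{cor:sparse}).

\item We show that a positive index allows primal recovery from logarithmically many proximal evaluations, with arbitrary tie-breaking and no constraint qualification (Theorem~\ref{thm:alg}). One constraint beyond the threshold, exponentially many evaluations can be necessary for any algorithm (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:dual} proves the characterizations. Section~\ref{sec:app} computes the index in examples, Section~\ref{sec:oracle} treats oracle complexity, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\co$, $\aff$ and $\ri$ for convex hull, affine hull and relative interior, and $\bB_\rho(w)$ for the open ball of radius $\rho$ about $w$. The \emph{affine dimension} of $P$ is $\dim\dir P$. The orthogonal projector onto $\ker A$ is $Q$, and $\cH^s$ is $s$-dimensional Hausdorff measure. A set $U$ is \emph{$j$-connected} if it is nonempty and, for $0\le i\le j$, every continuous map from the unit sphere $S^i\subset\R^{i+1}$ to $U$ extends to a continuous map from the closed unit ball to $U$. Thus $(-1)$-connected means nonempty, and $0$-connected means nonempty and path-connected.

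\section{Global dual representation}\label{sec:dual}

The following assumption is in force throughout. It says that $\bar\lambda$ does not exceed the threshold of prox-boundedness of $f$. For the indicator of a nonempty closed set it holds with $\bar\lambda=\infty$, and $\lambda$ plays no role. We do not require $A$ to be surjective.

\begin{assumption}\label{ass}
The function $f$ is proper and lsc, $\bar\lambda\in(0,\infty]$, and $\lambda f+\frac12\|\cdot\|^2$ is bounded below for every $\lambda\in\Lambda=(0,\bar\lambda)$.
\end{assumption}

It is convenient to work with the family of objectives
\[
\cL\coloneqq\{a f_{\lambda,z}+c\mid a>0,\ c\in\R,\ \lambda\in\Lambda,\ z\in\bX\}.
\]
Each $L\in\cL$ has the following two properties.
\begin{enumerate}[label=\bf(F\arabic*)]
\item There are $c>0$ and $C$ such that $L\ge c\|\cdot\|^2-C$.
\item There is $s_0>0$ such that $L+s\|\cdot\|^2+\ell\in\cL$ for all $s>-s_0$ and all affine $\ell$.
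\end{enumerate}
The first follows by applying Assumption~\ref{ass} with a larger parameter, and the second by completing the square. We call the sets $\argmin L$, $L\in\cL$, the \emph{proximal sets} of $f$. They are nonempty and compact. The mapping $(\lambda,v)\mapsto\Prox_{\lambda f}(v)$ is locally bounded and has closed graph on $\Lambda\times\bX$ \cite[Theorem~1.25]{RW}.

For fixed $\lambda\in\Lambda$, the function $\varphi\coloneqq(\lambda f+\frac12\|\cdot\|^2)^*$ is finite and convex, and
\begin{equation}\label{eq:subdiff}
\partial\varphi(v)=\co\Prox_{\lambda f}(v);
\end{equation}
see \cite[Proposition~2]{HTTW} with $A$ the identity. The dual of~\eqref{P} is
\begin{equation}\label{D}
-\inf_{y\in\bY}\Big\{\Phi_z(y)\coloneqq\varphi(z+A^*y)-\ip{b}{y}-\frac12\|z\|^2\Big\}.\tag{D}
\end{equation}
By~\eqref{eq:subdiff}, $y$ minimizes $\Phi_z$ if and only if $\co\Prox_{\lambda f}(z+A^*y)$ meets $\E$.

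Even for convex $f$, multipliers can fail to exist when $b$ is on the relative boundary of $A(\dom f)$. We therefore use the set of right-hand sides $\cB\coloneqq\ri A(\co\dom f)$.

\begin{definition}[\bf Global dual representability]
The pair $(f,A)$ is globally dual-representable at $\lambda$ if~\eqref{eq:inclusion} has a solution for all $(z,b)\in\bX\times\cB$. It is globally dual-representable if this holds at every $\lambda\in\Lambda$.
\end{definition}

Feasibility of every $b\in\cB$ is part of this property. Remark~\ref{rem:feasible} discusses feasible counterexamples.

\subsection{Properties of the value function}

For $L\in\cL$, let $p_L(b)\coloneqq\inf\{L(x)\mid Ax=b\}$. By (F1), the function $p_L$ is proper, lsc and bounded below, and the infimum is attained whenever it is finite.

\begin{proposition}\label{prop:value}
For $\lambda\in\Lambda$, the following conditions are equivalent:
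\begin{enumerate}[label=\bf(\roman*)]
\item $(f,A)$ is globally dual-representable at $\lambda$.
\item \eqref{P} and~\eqref{D} have the same value, possibly $+\infty$, for all $z\in\bX$ and $b\in\bY$.
\item $p_L$ is convex for every $L=f_{\lambda,z}$, $z\in\bX$.
\end{enumerate}
\end{proposition}

\begin{proof}
The value of~\eqref{D} is $p_L^{**}(b)$, so (ii) and (iii) are equivalent.

(i) $\Rightarrow$ (ii). We have $p_L=p_L^{**}$ on $\cB=\ri\dom p_L^{**}$. Given $b\in\dom p_L^{**}$, let $b_t\to b$ along a segment starting in $\cB$. By \cite[Theorem~7.5]{Rock},
\[
p_L(b)\le\liminf p_L(b_t)=\lim p_L^{**}(b_t)=p_L^{**}(b)\le p_L(b).
\]
Outside $\dom p_L^{**}$, both functions equal $+\infty$.

(iii) $\Rightarrow$ (i). For $b\in\cB$, choose $y\in\partial p_L(b)$ and a point $x$ attaining $p_L(b)$. Then $x$ minimizes $L-\ip{A^*y}{\cdot}$, that is, $x\in\Prox_{\lambda f}(z+A^*y)$.
\end{proof}

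\begin{lemma}\label{lem:closed}
Fix $\lambda\in\Lambda$. The function $\Phi_z$ has a minimizer for every $(z,b)\in\bX\times\cB$. The set of pairs $(z,b)$ for which~\eqref{eq:inclusion} is solvable is closed relative to $\bX\times\cB$.
\end{lemma}

\begin{proof}
We first normalize the data. Translate so that $0\in\dom f$, and let $\bX_0\coloneqq\spn\dom f$. Both $\varphi(v)$ and $\Prox_{\lambda f}(v)$ depend only on the component of $v$ in $\bX_0$. Since $\cB\subseteq A\bX_0$, only the component of $y$ in $A\bX_0$ matters. Replacing $\bX$ and $\bY$ by $\bX_0$ and $A\bX_0$, we may assume that $A$ is surjective and $\cB$ is open.

Given $(z,b)$, choose finitely many $x_i\in\dom f$ such that $b$ is interior to $\co\{Ax_i\}$. Then
\[
\Phi_z(y)\ge\max_i\big\{\ip{y}{Ax_i-b}-f_{\lambda,z}(x_i)\big\}\ge c\|y\|-C,
\]
with constants $c>0$ and $C$ that serve for all nearby data. Since $\Phi_z(0)$ is continuous in $z$, minimizers exist and are locally bounded in $(z,b)$. Every solution of~\eqref{eq:inclusion} is such a minimizer. We can therefore pass to the limit in~\eqref{eq:inclusion} along a subsequence, because $\Prox_{\lambda f}$ is locally bounded with closed graph.
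\end{proof}

\subsection{A given constraint operator}

We begin with a single value of $\lambda$. The proof uses the parametrization behind Mignot's differentiability theorem for monotone operators~\cite{Mignot}.

\begin{theorem}[\bf Dual representability at a fixed parameter]\label{thm:fixed}
The pair $(f,A)$ is globally dual-representable at $\lambda\in\Lambda$ if and only if every set $P=\Prox_{\lambda f}(v)$ with $\ker A\cap\dir P=\{0\}$ is convex.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $P=\argmin L$ with $L=f_{\lambda,v}$, and let $c\in\co P$. Convexity of $p_L$ gives $p_L(Ac)=\min L$, so some $x\in P$ satisfies $Ax=Ac$. If $\ker A\cap\dir P=\{0\}$, then $c=x\in P$.

\emph{Sufficiency.} Normalize as in Lemma~\ref{lem:closed}. The mapping $J\coloneqq\Prox_\varphi$ is nonexpansive, and $x\in\partial\varphi(v)$ if and only if $J(v+x)=v$. Define
\[
\Psi:\bX\to\ker A\times\bY,\qquad\Psi(w)\coloneqq\big(QJ(w),\,A(w-J(w))\big).
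\]
This is a Lipschitz map between spaces of equal dimension. Let $N$ be the set of $w$ at which $J$ is not differentiable or $\Psi'(w)$ is singular. By Rademacher's theorem and the area formula \cite[Chapter~3]{EG}, $\Psi(N)$ has measure zero. By Lemma~\ref{lem:closed}, it suffices to solve~\eqref{eq:inclusion} for $(z,b)\in\bX\times\cB$ with $(Qz,b)\notin\Psi(N)$.

For such data, let $y$ minimize $\Phi_z$. Put $v\coloneqq z+A^*y$ and $P\coloneqq\Prox_{\lambda f}(v)$, and choose $x\in\E\cap\co P$. The point $w\coloneqq v+x$ satisfies $\Psi(w)=(Qz,b)$, so $w\notin N$. For $x_1\in P$ and $t\in[0,1]$, equation~\eqref{eq:subdiff} gives $J(w+t(x_1-x))=v$. Hence $J'(w)$ vanishes on $\dir P$, and
\[
\Psi'(w)h=(0,Ah)\qquad\forall\,h\in\dir P.
\]
Since $\Psi'(w)$ is nonsingular, $\ker A\cap\dir P=\{0\}$. By hypothesis $P$ is convex, so $x\in P$ and $y$ solves~\eqref{eq:inclusion}.
\end{proof}

\begin{remark}[\bf A single right-hand side]
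For fixed $\lambda$ and $b\in\cB$, problem~\eqref{P} is dual-representable at every $z$ if and only if there is no $P=\Prox_{\lambda f}(v)$ for which $\E\cap\co P$ is a single point outside $P$. Indeed, for such a $P$ and $z=v$, the multiplier $y=0$ is optimal while $P\cap\E=\emptyset$, so there is a gap. Conversely, if $y$ minimizes $\Phi_z$, then every point of $\E\cap\partial\varphi(z+A^*y)$ is a subgradient at $z$ of the finite convex function $\min_{y}\{\varphi(\cdot+A^*y)-\ip{b}{y}\}$. This intersection is thus a singleton for almost every $z$, and Lemma~\ref{lem:closed} applies.
\end{remark}

When $\lambda$ varies, we may subtract a small quadratic from the objective. The next two lemmas exploit this freedom, and they drive the converse statements in the rest of this section.

\begin{lemma}\label{lem:barrier}
Let $L\in\cL$ have minimum value $0$, and let $P=\argmin L$. Let $H$ be a closed set with $P\cap H\subseteq\bB_\rho(w)$, where $\rho>0$. Then $L-\epsilon\|\cdot-w\|^2\ge-\epsilon\rho^2$ on $H$ for all sufficiently small $\epsilon>0$.
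\end{lemma}

\begin{proof}
On $\bB_\rho(w)$ the inequality follows from $L\ge0$. On the closed set $H\setminus\bB_\rho(w)$, the ratio $L(x)/\|x-w\|^2$ is lsc and positive, and by (F1) it stays away from zero at infinity. It is therefore bounded below by some $\epsilon_1>0$, and every $\epsilon\le\epsilon_1$ works.
\end{proof}

\begin{lemma}[\bf Variance inequality]\label{lem:variance}
Suppose that $(f,A)$ is globally dual-representable. Let $P$ be a proximal set, let $c=\sum_i\theta_ix_i$ be a convex combination of points of $P$ with positive weights, and let $H=c+\ker A$. Then $P\cap H\ne\emptyset$, and
\begin{equation}\label{eq:variance}
\max_{x\in P\cap H}\|x-w\|^2\ \ge\ \|c-w\|^2+\sum_i\theta_i\|x_i-c\|^2\qquad\forall\,w\in\bX.
\end{equation}
In particular, $P\cap H$ has at least two points unless all $x_i$ are equal.
\end{lemma}

\begin{proof}
Write $P=\argmin L$ with $\min L=0$. Convexity of $p_L$ gives $p_L(Ac)=0$, so $P\cap H\neq\emptyset$. Let $\rho>\max_{P\cap H}\|\cdot-w\|$ and $L_\epsilon\coloneqq L-\epsilon\|\cdot-w\|^2$. For small $\epsilon>0$, we have $L_\epsilon\in\cL$ by (F2), so $p_{L_\epsilon}$ is convex. By Lemma~\ref{lem:barrier},
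\[
-\epsilon\rho^2\le p_{L_\epsilon}(Ac)\le\sum_i\theta_iL_\epsilon(x_i)=-\epsilon\sum_i\theta_i\|x_i-w\|^2.
\]
The last sum equals the right-hand side of~\eqref{eq:variance}, and the inequality follows by decreasing $\rho$. If $P\cap H$ is a singleton, taking $w$ to be its only point forces $x_i=c$ for all $i$.
\end{proof}

\begin{theorem}[\bf Global dual representability]\label{thm:index}
Consider the following conditions:
\begin{enumerate}[label=\bf(\roman*)]
\item $(f,A)$ is globally dual-representable.
\item $\kappa(f,A)\ge1$.
\item For every $\lambda\in\Lambda$ and almost every $z$, the mapping $\Prox_{\lambda f}$ is single-valued on all of $z+A^*\bY$.
\end{enumerate}
Then {\rm(i)} $\Leftrightarrow$ {\rm(ii)} $\Leftarrow$ {\rm(iii)}. If $f$ is semialgebraic, all three are equivalent.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:fixed} gives (ii) $\Rightarrow$ (i). For (i) $\Rightarrow$ (ii), apply Lemma~\ref{lem:variance} to the midpoint of two distinct points of $P$. It yields two distinct points of $P$ whose difference lies in $\ker A$. For the points $z$ in (iii), every minimizer of $\Phi_z$ solves~\eqref{eq:inclusion}. Thus (iii) $\Rightarrow$ (i) by Lemma~\ref{lem:closed}.

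Now assume (ii), and let $f$ be semialgebraic. Then $\varphi$ is semialgebraic, so $\bX$ is a finite union of $C^{n+1}$ submanifolds $M$ on each of which $\varphi$ is $C^1$ \cite[Section~4]{vdDM}. By Sard's theorem, for almost every $z$ the point $Qz$ is a regular value of every restriction $Q|_M$. Fix such a $z$, let $v\in M\cap(z+A^*\bY)$, and let $T$ be the tangent space of $M$ at $v$. Then $QT=\ker A$. Each point of $P=\Prox_{\lambda f}(v)$ is a subgradient of $\varphi$ at $v$, so it acts on $T$ as the derivative of $\varphi|_M$. Hence $\dir P\perp T$. A vector $h\in\ker A\cap\dir P$ is therefore orthogonal to $QT=\ker A$, and so $h=0$. By (ii), $P$ is a singleton.
\end{proof}

\subsection{Sublevel sets and local minimizers}

We first show that the index of $(f,A)$ controls the index of the constrained function.

\begin{lemma}\label{lem:restrict}
Suppose that $k\coloneqq\kappa(f,A)\ge1$.
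\begin{enumerate}[label=\bf(\roman*)]
\item If $g$ is proper, lsc and convex on $\bY$ and $h\coloneqq f+g\circ A$ is proper, then $\kappa(h)\ge k$. In particular, $\kappa(\fE)\ge k$ whenever $\F\ne\emptyset$.
\item If $k<\infty$, then $\kappa(\fE)=k$ for some $b$ with $\F\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $g$ has an affine minorant, $h$ satisfies Assumption~\ref{ass}. Suppose that $h$ has a proximal set $P$ with $0<\dim\dir P<k$, and let $A_1$ be the orthogonal projector onto $\dir P$. The stacked operator $(A,A_1)$ satisfies $\kappa(f,(A,A_1))\ge k-\rank A_1\ge1$. By Theorem~\ref{thm:index} and Proposition~\ref{prop:value},
\[
(b,b_1)\mapsto\inf\{f_{\lambda,z}(x)\mid Ax=b,\ A_1x=b_1\}
\]
is convex for all $\lambda$ and $z$. Adding $\lambda g(b)$ and minimizing over $b$ shows that the value functions of $(h,A_1)$ are convex. Thus $\kappa(h,A_1)\ge1$, which contradicts $\ker A_1\cap\dir P=\{0\}$.

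(ii) Let $P$ attain the minimum in~\eqref{eq:index}, let $c$ be the midpoint of two distinct points of $P$, and put $b=Ac$. By Lemma~\ref{lem:variance}, $P\cap\E$ has at least two points. It is a proximal set of $\fE$, and $\dir(P\cap\E)\subseteq\ker A\cap\dir P$. Hence $\kappa(\fE)\le k$.
\end{proof}

We use the following theorem of Alberti, Ambrosio and Cannarsa~\cite{AAC}. If $\psi$ is finite and convex on an open convex subset of $\R^N$ and $1\le k\le N$, then $\{\dim\partial\psi\ge k\}$ is countably $\cH^{N-k}$-rectifiable. In particular,
\begin{equation}\label{eq:AAC}
\cH^s\big(\{\dim\partial\psi\ge k\}\big)=0\qquad\forall\,s>N-k.
\end{equation}

\begin{proposition}\label{prop:connected}
Let $k=\kappa(f)$. For every $L\in\cL$ and $t>\min L$, the set $U\coloneqq\{L<t\}$ is $(k-2)$-connected.
\end{proposition}

\begin{proof}
Let $0\le j\le k-2$, and let $\omega:S^j\to U$ be continuous. We fill in $\omega$ by minimizers of a family of objectives, chosen so that all these minimizers are unique.

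\emph{Step 1: parameters with several minimizers.}
For $\pi=(s,u)\in(-s_0,\infty)\times\bX$, put $L_\pi\coloneqq L+s\|\cdot\|^2-\ip{u}{\cdot}\in\cL$. The function $\psi(\pi)\coloneqq-\min L_\pi$ is finite and convex, and each minimizer $x$ of $L_\pi$ gives the subgradient $(-\|x\|^2,x)$. Let $\Sigma$ be the set of $\pi$ for which the minimizer is not unique. On $\Sigma$ we have $\dim\partial\psi\ge k$. So $\Sigma$ is empty if $k=\infty$, and otherwise $\cH^{n-j}(\Sigma)=0$ by~\eqref{eq:AAC} with $N=n+1$. Consequently, almost every translate of a given affine subspace of $\R\times\bX$ of dimension at most $j+1$ misses $\Sigma$. To see this, project $\Sigma$ onto the orthogonal complement, whose dimension is at least $n-j$. Outside $\Sigma$, the minimizer depends continuously on $\pi$.

\emph{Step 2: general position.}
For $\xi=s\theta\in\R^{j+1}$ with $s\ge0$ and $\theta\in S^j$, define
\[
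M_\xi\coloneqq L+s\|\cdot-\omega(\theta)\|^2,\qquad\Gamma(\xi)\coloneqq(s,2s\,\omega(\theta)),\qquad\nu(\xi)\coloneqq\min M_\xi.
\]
Then $M_\xi=L_{\Gamma(\xi)}+s\|\omega(\theta)\|^2$. Both $\Gamma$ and $\nu$ are continuous, and $\nu(\xi)\le L(\omega(\theta))<t$.

For every continuous $\eta:\R^{j+1}\to(0,s_0)$, there is a continuous map $\widetilde\Gamma$ that avoids $\Sigma$ and satisfies $\|\widetilde\Gamma-\Gamma\|\le\eta$. Indeed, take a locally finite triangulation of $\R^{j+1}$ on which the piecewise affine interpolant of $\Gamma$ has error at most $\eta/2$. Perturb its values at the vertices independently and uniformly, in balls so small that the total error is at most $\eta$. Condition on the differences between the perturbations at the vertices of one simplex. The image of that simplex is then a fixed set of affine dimension at most $j+1$, translated by a random vector with a density. By Step~1, it misses $\Sigma$ almost surely. As there are countably many simplices, almost every perturbation works.

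\emph{Step 3: the extension.}
Let $x(\xi)$ be the unique minimizer of $L_{\widetilde\Gamma(\xi)}$, which is continuous in $\xi$. It minimizes $M_\xi+e_\xi$ for a function $e_\xi$ with $|e_\xi|\le\eta(\xi)q$, where $q\coloneqq\|\cdot\|^2+\|\cdot\|$. Let $x^\circ$ minimize $M_\xi$. Then $x^\circ$ lies in the bounded set $U$, and
\[
L(x(\xi))\le M_\xi(x(\xi))\le\nu(\xi)+\eta(\xi)\big(q(x^\circ)+q(x(\xi))\big).
\]
By (F1), there are $\eta_0\in(0,s_0)$ and $C>0$, depending only on $L$ and $t$, such that $\eta\le\eta_0$ implies $q(x^\circ)+q(x(\xi))\le C$. Choose $\eta\coloneqq\min\{\eta_0,(t-\nu)/(2C)\}$. Then
\[
L(x(s\theta))+s\|x(s\theta)-\omega(\theta)\|^2<t.
\]
Thus $x(\cdot)$ takes values in $U$, and $\|x(s\theta)-\omega(\theta)\|^2\le(t-\min L)/s$ for $s>0$. Identify $\R^{j+1}$ radially with the open unit ball. Then $x(\cdot)$ and $\omega$ together form a continuous map from the closed ball to $U$.
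\end{proof}

The next result shows that this degree of connectedness is exact, and identifies the obstruction.

\begin{proposition}\label{prop:sphere}
Suppose that $k=\kappa(f)<\infty$, and let $P$ be a proximal set of affine dimension $k$. Let $S$ be the relative boundary of $\co P$, let $c\in\ri\co P$, and put $H\coloneqq c+(\dir P)^\perp$. Then $S\subseteq P$, and some $L\in\cL$ satisfies
\begin{equation}\label{eq:link}
\sup_S L<\inf_H L.
\end{equation}
Inequality~\eqref{eq:link} persists under small affine perturbations of $L$. No set $U$ with $S\subseteq U\subseteq\bX\setminus H$ is $(k-1)$-connected.
\end{proposition}

\begin{proof}
Let $c_1\in S$. The line through $c_1$ and $c$ meets $\co P$ in a segment $[c_1,c_2]$. Let $A_1$ be the orthogonal projector onto $\dir P\cap(c_2-c_1)^\perp$. Its rank is $k-1$, so $(f,A_1)$ is globally dual-representable by Theorem~\ref{thm:index}. Moreover, $P\cap(c_1+\ker A_1)\subseteq[c_1,c_2]$. Write $c_1$ as a convex combination of points $x_i\in P$ with positive weights, and apply~\eqref{eq:variance} with $w=(c_1+c_2)/2$. The left-hand side is at most $\|c_1-w\|^2$, so every $x_i$ equals $c_1$. Hence $S\subseteq P$.

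Write $P=\argmin L_0$ with $\min L_0=0$, and choose $0<\rho<\dist(c,S)$. Since $P\cap H\subseteq\{c\}$, Lemma~\ref{lem:barrier} shows that $L\coloneqq L_0-\epsilon\|\cdot-c\|^2\in\cL$ is at least $-\epsilon\rho^2$ on $H$ for small $\epsilon>0$. On $S$ it is at most $-\epsilon\dist(c,S)^2$. This proves~\eqref{eq:link}. The inequality is stable because $S$ is bounded, and because $u\mapsto\inf_H(L+\ip{u}{\cdot})$ is either identically $+\infty$ or finite and concave, hence continuous.

Finally, $S$ is homeomorphic to $S^{k-1}$. Orthogonal projection onto $\aff P$, followed by radial projection from $c$, retracts $\bX\setminus H$ onto $S$. Since a sphere is not contractible, $S$ cannot be contracted within $\bX\setminus H$.
\end{proof}

\begin{theorem}[\bf Sublevel sets and spurious local minimizers]\label{thm:landscape}
Suppose that $k\coloneqq\kappa(f,A)\ge1$, and let the data of~\eqref{P} range over $\lambda\in\Lambda$, $z\in\bX$ and $b\in\bY$.
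\begin{enumerate}[label=\bf(\roman*)]
\item Every nonempty set $\{x\in\E\mid f_{\lambda,z}(x)<t\}$, $t\in\R$, is $(k-2)$-connected. If $k<\infty$, one of these sets is not $(k-1)$-connected.
\item Some instance of~\eqref{P} has a spurious local minimizer if and only if $k=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:restrict}, together with Propositions~\ref{prop:connected} and~\ref{prop:sphere} applied to $\fE$.

For (ii), let $k\ge2$. Suppose that $x_0\in\F$ is a local minimizer and that $x_1\in\F$ has a smaller value. For small $s>0$, the objective $L\coloneqq f_{\lambda,z}+\delta_\E+s\|\cdot-x_0\|^2$ still satisfies $L(x_1)<L(x_0)$. For small $\rho\in(0,\|x_1-x_0\|)$, we have $L\ge L(x_0)+s\rho^2$ on the sphere of radius $\rho$ about $x_0$. Hence $\{L<L(x_0)+s\rho^2\}$ is disconnected. By (F2), this contradicts (i).

Now let $k=1$. Choose $b$ with $\kappa(\fE)=1$, and apply Proposition~\ref{prop:sphere} to $\fE$. Then $H$ is a hyperplane, and $S$ has one point on each side. By~\eqref{eq:link}, the minimum of $L$ over either closed half-space is attained off $H$, and hence at a local minimizer. If the two minimum values differ, the larger one is spurious. If they agree, add a small nonzero affine function vanishing on $H$. This preserves~\eqref{eq:link}, strictly lowers one minimum and does not lower the other, so the first case applies.
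\end{proof}

Theorems~\ref{thm:index} and~\ref{thm:landscape} and Proposition~\ref{prop:value} prove the trichotomy. By Lemma~\ref{lem:restrict}(i), the $(k-2)$-connectedness and, for $k\ge2$, the absence of spurious local minimizers remain valid when $Ax=b$ is replaced by a closed convex term $g(Ax)$. This covers inequality constraints.

\subsection{Arbitrary constraint operators}

We now let $A$ vary, and ask how many equations a function $f$ can tolerate.

\begin{theorem}[\bf Duality, local minimizers and topology]\label{thm:all}
For $1\le m\le n$, the following conditions are equivalent:
\begin{enumerate}[label=\bf(\roman*)]
\item $(f,A)$ is globally dual-representable for every $A$ of rank at most $m$.
\item No instance of~\eqref{P} with $\lambda\in\Lambda$ and $\rank A\le m-1$ has a spurious local minimizer.
\item $\kappa(f)>m$, that is, every proximal set of affine dimension at most $m$ is a singleton.
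\item Every nonempty set $\{f_{\lambda,z}<t\}$ with $\lambda\in\Lambda$, $z\in\bX$ and $t\in\R$ is $(m-1)$-connected.
\item For every $\lambda\in\Lambda$, the set $N_\lambda$ of points at which $\Prox_{\lambda f}$ is multivalued satisfies $\cH^{n-m}(N_\lambda)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\kappa(f)$. We always have $\kappa(f,A)\ge k-\rank A$. Thus (iii) implies (i) and (ii) by Theorems~\ref{thm:index} and~\ref{thm:landscape}. Conversely, suppose that $k\le m$, and let $P$ be a proximal set of affine dimension $k$. The orthogonal projector onto $\dir P$ has rank $k$ and index $0$, so (i) fails. The orthogonal projector onto a $(k-1)$-dimensional subspace of $\dir P$ has index $1$, so (ii) fails.

Propositions~\ref{prop:connected} and~\ref{prop:sphere} give (iii) $\Leftrightarrow$ (iv). Under (iii), equation~\eqref{eq:subdiff} gives $N_\lambda\subseteq\{\dim\partial\varphi\ge m+1\}$. This set is empty for $m=n$, and is $\cH^{n-m}$-null otherwise by~\eqref{eq:AAC}. So (v) holds. Finally, if (v) holds and $\rank A\le m$, then $QN_\lambda$ has measure zero in $\ker A$. Hence $z+A^*\bY$ misses $N_\lambda$ for almost every $z$, and Theorem~\ref{thm:index} gives (i).
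\end{proof}

\begin{remark}[\bf Projection problems]
For $f=\delta_\K$, condition {\rm(iv)} concerns the intersections of $\K$ with open balls, and $N_\lambda$ is the medial axis of $\K$. The case $m=n$ of {\rm(i)} $\Leftrightarrow$ {\rm(v)} is the Bunt--Motzkin theorem that a closed set is convex exactly when nearest points are unique. For every nonconvex closed set, {\rm(iii)} $\Leftrightarrow$ {\rm(v)} and~\eqref{eq:AAC} show that the medial axis has Hausdorff dimension exactly $n-\kappa(\delta_\K)$. Dimension formulas of this kind for definable sets appear in~\cite{Bial}.
\end{remark}

\begin{remark}[\bf Feasible counterexamples]\label{rem:feasible}
If $k=\kappa(f)$ is smaller than the affine dimension of $\dom f$, then a feasible instance with $k$ constraints has a gap. Let $P=\argmin L$ have affine dimension $k$, and let $c$ be the midpoint of distinct points $x_\pm\in P$. Choose $\E$ of codimension $k$ that meets $\aff P$ only at $c$ and contains a point of $\dom f\setminus\aff P$. By Lemma~\ref{lem:barrier}, for small $\epsilon>0$ the minimum of $L-\epsilon\|\cdot-c\|^2$ on $\E$ exceeds its value at $x_\pm$. The latter value bounds the dual value from above.
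\end{remark}

For smooth data, these global properties can be verified by a pointwise calculation.

\begin{theorem}[\bf Curvature criterion]\label{thm:curv}
Suppose that $M=\dom f$ is a connected $C^\infty$ embedded submanifold without boundary, that $f|_M$ is $C^\infty$, and that $2\le m\le n$. The conditions of Theorem~\ref{thm:all} hold if and only if, at every critical point of every $f_{\lambda,z}|_M$ with $\lambda\in\Lambda$, the Riemannian Hessian is positive semidefinite or its smallest eigenvalue has multiplicity at least $m$.

For $f=\delta_M$, this says that in every normal direction the largest principal curvature, if positive, has multiplicity at least $m$.
\end{theorem}

\begin{proof}
Adding $s\|\cdot-x_0\|^2$ with $s\ge0$ preserves a critical point $x_0$ and shifts its Hessian by $2sI$. The stated condition is therefore equivalent to the following: no critical point of any $L\in\cL$ has between $1$ and $m-1$ negative Hessian eigenvalues. For $f=\delta_M$, the Hessian is $I-W_{z-x_0}$, where $W$ is the shape operator. Scaling the normal vector $z-x_0$ gives the last assertion.

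Each $L|_M$ has compact sublevel sets, and adding almost any linear function makes it a Morse function \cite[Section~1.7]{GP}. For such a function, passing a critical level attaches, up to homotopy, one $j$-cell for each critical point on that level with $j$ negative eigenvalues \cite[Section~3]{Milnor}. At regular values, strict and closed sublevel sets are homotopy equivalent.

\emph{Necessity.} Suppose that a critical point has $j$ negative eigenvalues, where $1\le j\le m-1$. A small quadratic shift makes it nondegenerate without changing $j$. After a small linear perturbation, we may assume that $L$ is Morse and still has such a point. Let $U_-\subset U_+$ be the sublevel sets just below and just above its level. Both are nonempty, since the point is not a minimizer, and $H_j(U_+,U_-)\ne0$. By Theorem~\ref{thm:all}(iv), the reduced homology groups $\widetilde H_j(U_+)$ and $\widetilde H_{j-1}(U_-)$ vanish. This contradicts the exact sequence of the pair.

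\emph{Sufficiency.} Suppose that $k=\kappa(f)\le m$. Take $L$, $S$ and $H$ from Proposition~\ref{prop:sphere}, and perturb $L$ to be Morse. Its cell decomposition has no cells of dimensions $1,\dots,m-1$. As $M$ is connected and there are no $1$-cells, there is exactly one $0$-cell. Hence every nonempty regular sublevel set is $(m-1)$-connected. For a regular value between the two sides of~\eqref{eq:link}, this contradicts Proposition~\ref{prop:sphere}.
\end{proof}

\section{Applications}\label{sec:app}

To compute the index, it suffices to know the ties in the unconstrained proximal mapping.

\subsection{Low-rank projection problem}

\begin{corollary}\label{cor:rank}
Let $p,q\ge3$ and $1\le r<\min\{p,q\}$.
\begin{enumerate}[label=\bf(\roman*)]
\item For $\K=\{X\in\R^{p\times q}\mid\rank X\le r\}$, the pair $(\delta_\K,A)$ is globally dual-representable if and only if $\rank A\le1$.
\item For the set $\K=\{X\succeq0\mid\rank X\le r\}$ in the space of symmetric $p\times p$ matrices, the pair is globally dual-representable if and only if $A^*\bY\subseteq\spn\{I,A_0\}$ for some symmetric matrix $A_0$.
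\end{enumerate}
\end{corollary}

\begin{proof}
(i) By the Eckart--Young theorem, the projection is multivalued exactly when $\sigma_r=\sigma_{r+1}>0$. Suppose that this singular value has multiplicity $l$, with left and right singular frames $U$ and $V$. The projection set $P$ is a translate of $\{\sigma_rUGV^\top\}$, where $G$ ranges over the orthogonal projectors in $\R^l$ of a fixed rank between $1$ and $l-1$. Thus $\dir P=\{UWV^\top\mid W=W^\top,\ \operatorname{Tr}W=0\}$. For $l=2$, this is the plane
\begin{equation}\label{eq:plane}
\spn\{u_1v_1^\top-u_2v_2^\top,\ u_1v_2^\top+u_2v_1^\top\}.
\end{equation}
All orthonormal pairs $(u_1,u_2)$ and $(v_1,v_2)$ occur, and for $l>2$ the space $\dir P$ contains such a plane. Hence $\kappa(\delta_\K)=2$, which proves sufficiency.

For necessity, let $A_1,A_2\in A^*\bY$ with $A_2\neq0$, and put $\ell_j(a,c)\coloneqq a^\top A_jc$. For $a=u_1+\mathrm{i}u_2$ and $c=v_1+\mathrm{i}v_2$, the real and imaginary parts of $\ell_j$ are the inner products of $A_j$ with the two matrices in~\eqref{eq:plane}. By Theorem~\ref{thm:index}, $A$ is not injective on this plane, so $\operatorname{Im}(\ell_1\bar\ell_2)=0$.

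The positive multiples of these vectors $a$ form the complex manifold $\{a\in\mathbb C^p\setminus\{0\}\mid a^\top a=0\}$. It spans $\mathbb C^p$, and it is connected because $p\ge3$. The same holds for $c$. On the product of the two manifolds, $\ell_2$ is therefore not identically zero. Near a point where $\ell_2\ne0$, the ratio $\ell_1/\ell_2$ is holomorphic and real, so it equals a real constant $t$. By the identity theorem, $\ell_1=t\ell_2$ on the whole product. Hence $A_1=tA_2$.

(ii) Ties now occur when the $r$th and $(r+1)$st largest eigenvalues are equal and positive. The relevant planes are those in~\eqref{eq:plane} with $v_i=u_i$. They are orthogonal to $I$, which proves sufficiency. For necessity, repeat the argument with $\ell_j(a)=a^\top A_ja$. This function vanishes identically on $\{a^\top a=0\}$ only if $A_j$ is a multiple of $I$. Hence any two elements of $A^*\bY$ are linearly dependent modulo $I$.
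\end{proof}

Part (ii) has an antecedent for complex joint numerical ranges in the work of Li and Poon~\cite{LP}.

The first experiment in~\cite{HTTW} prescribes the diagonal of a square low-rank matrix. Every right-hand side is feasible there. Corollary~\ref{cor:rank} and Lemma~\ref{lem:closed} give a nonempty open set of data $(z,b)$ with a positive gap. The exactness observed in that experiment therefore depends on how the data are generated.

For complex matrices, $W$ ranges over traceless Hermitian matrices, and $\kappa(\delta_\K)=3$. Any two real constraints then give zero gap, and one real constraint creates no spurious local minimizer.

\subsection{Sparse simplex projection problem}

\begin{corollary}\label{cor:sparse}
Let $1\le r<n$ and $\K=\{x\in\R^n\mid x\ge0,\ \|x\|_0\le r\}$. Then $(\delta_\K,A)$ is globally dual-representable if and only if all columns of $A$ are equal. Without the sign constraint, this holds only for $A=0$.
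\end{corollary}

\begin{proof}
The projection is multivalued exactly when the $r$th and $(r+1)$st largest entries are equal and positive. Then $\dir P$ is spanned by the vectors $e_i-e_j$ over tied indices, and each pair $\{i,j\}$ can be the only tie. Thus $\kappa(\delta_\K,A)\ge1$ means that $Ae_i=Ae_j$ for all $i,j$. Without the sign constraint, the lines spanned by $e_i+e_j$ occur as well, which forces $A=0$.
\end{proof}

The sum constraint in~\cite{HTTW} is thus essentially the only globally representable constraint for this set. Its index is $1$, so spurious local minimizers occur. The matrix version in~\cite{HTTW} behaves differently. For the set in Corollary~\ref{cor:rank}(ii), the trace constraint has index $2$. There are no spurious local minimizers, and one further arbitrary equation can be added without a gap.

\subsection{Stiefel and Burer--Monteiro projections}

Let $\K=\{X\in\R^{p\times q}\mid X^\top X=I\}$ with $q\le p$. A matrix of rank $q$ has a unique projection. For rank $q-j$ with $j\ge1$, the projection set is an isometric copy of the set of orthonormal $j$-frames in $\R^{p-q+j}$, whose affine dimension is $j(p-q+j)$. Hence $\kappa(\delta_\K)=p-q+1$. By Theorem~\ref{thm:all}, all systems of $m$ equations have zero gap exactly when $m\le p-q$. All of them are free of spurious local minimizers exactly when $m\le p-q-1$. Song and Xia~\cite{SX} proved sufficiency of both bounds, the second under linear independence of the constraint gradients. The statement about local minimizers obtained here needs no such condition, and both bounds are sharp for all $p$ and $q$.

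Structured operators can have many more rows. Let $\K$ be the set of $N\times r$ matrices with unit rows, which arises in Burer--Monteiro factorizations. Its projection is multivalued exactly when the input has a zero row, and $\dir P$ consists of the matrices supported on the zero rows. If $A_i$ denotes the restriction of $A$ to matrices supported on row $i$, then
\[
\kappa(\delta_\K,A)=r-\max_i\rank A_i.
\]
Any number of equations therefore gives zero gap if each row appears in at most $r-1$ of them. If each row appears in at most $r-2$, there are also no spurious local minimizers.

\section{Oracle complexity}\label{sec:oracle}

A zero gap does not by itself produce a primal solution. At an optimal multiplier, the proximal set may contain infeasible points, and a routine that returns one element may return one of those. In this section, an \emph{oracle call} at $v$ returns an arbitrary element of $\Prox_{\lambda f}(v)$.

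\subsection{Primal recovery}

Let $\dim\bY=m\ge1$ and $\|A\|\le1$, and fix an instance of~\eqref{P} with a point $\bar x\in\F$. Choose $\epsilon>0$, $\beta\in(0,1)$ and $\lambda_1\in(\lambda,\bar\lambda)$. Let $R\ge\epsilon$ be such that, for all $\lambda'\in[\lambda,\lambda_1]$ and $\|v-z\|\le\epsilon$,
\begin{equation}\label{eq:R}
f_{\lambda',v}(x)\le f_{\lambda',v}(\bar x)\quad\Longrightarrow\quad\|x-v\|\le R\ \text{ and }\ f_{\lambda',v}(\bar x)-f_{\lambda',v}(x)\le R^2/2.
\end{equation}
Such an $R$ exists by Assumption~\ref{ass}. The method uses $R$ but not $\bar x$. Set
\[
\gamma\coloneqq\min\Big\{1-\frac{\lambda}{\lambda_1},\ \frac{\beta\epsilon}{2nR}\Big\},\qquad\mu\coloneqq\frac{\epsilon^2}{4R^2}.
\]

\begin{theorem}[\bf Primal recovery]\label{thm:alg}
Suppose that $\kappa(f,A)\ge1$, and draw $\tilde z$ uniformly from $\bB_\epsilon(z)$. With probability at least $1-\beta$, there is a point $x^*$ with the following properties.
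\begin{enumerate}[label=\bf(\roman*)]
\item $\|Ax^*-b\|\le\epsilon/2$ and $f_{\lambda,\tilde z}(x^*)\le\min_\E f_{\lambda,\tilde z}$.
\item If $y^*$ minimizes $\Phi_{\tilde z}+\frac\mu2\|\cdot\|^2$, then $\|x-x^*\|\le\frac2\gamma\|y-y^*\|$ for all $y\in\bY$ and all $x\in\Prox_{\lambda f}(\tilde z+A^*y)$.
\item A cutting-plane method finds $y$ and $x\in\Prox_{\lambda f}(\tilde z+A^*y)$ with $\|x-x^*\|\le\epsilon/2$, using $O\big(m\log\frac{R}{\gamma\epsilon}\big)$ oracle calls.
\end{enumerate}
The output $x$ is an exact global solution of~\eqref{P} for the center $\tilde z$ and the right-hand side $Ax$, each of which is within $\epsilon$ of the original.
\end{theorem}

\begin{proof}
\emph{Step 1: a large set of good centers.} We use a volume estimate in the style of Jensen's lemma~\cite{Jensen}. Put $h\coloneqq f+\|A\cdot-b\|^2/(2\lambda\mu)$ and $\lambda'\coloneqq\lambda/(1-\gamma)\le\lambda_1$. If $\|v-z\|\le\epsilon$ and $x\in\Prox_{\lambda'h}(v)$, then comparison with $\bar x$ and~\eqref{eq:R} give
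\begin{equation}\label{eq:bounds}
\|x-v\|\le R,\qquad\|Ax-b\|\le\sqrt\mu R=\epsilon/2.
\end{equation}
The compact set
\[
G\coloneqq\big\{(1-\gamma)v+\gamma x\ \big|\ \|v-z\|\le\epsilon-\gamma R,\ x\in\Prox_{\lambda'h}(v)\big\}
\]
thus lies in the closure of $\bB_\epsilon(z)$. Proximal mappings are monotone by~\eqref{eq:subdiff}. So two points $z_i=(1-\gamma)v_i+\gamma x_i$ of $G$ satisfy $\|z_1-z_2\|\ge(1-\gamma)\|v_1-v_2\|$. Hence a $(1-\gamma)^{-1}$-Lipschitz map takes $G$ onto a ball of radius $\epsilon-\gamma R$, and
\[
\mathbb P(\tilde z\in G)\ge(1-\gamma)^n(1-\gamma R/\epsilon)^n\ge1-2n\gamma R/\epsilon\ge1-\beta.
\]

\emph{Step 2: quadratic growth of the Lagrangian.} Let $\tilde z=(1-\gamma)v+\gamma x^*\in G$, and define $L\coloneqq f_{\lambda,\tilde z}-\frac\gamma2\|\cdot-x^*\|^2$. Up to additive constants,
\[
L=(1-\gamma)f_{\lambda',v},\qquad L+\tfrac1{2\mu}\|A\cdot-b\|^2=(1-\gamma)h_{\lambda',v}.
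\]
Thus $L\in\cL$, and $x^*$ minimizes $L+\frac1{2\mu}\|A\cdot-b\|^2$. Since $L\le f_{\lambda,\tilde z}$ with equality at $x^*$, this and~\eqref{eq:bounds} prove (i).

It also follows that $p_L(Ax^*)=L(x^*)$, and that $Ax^*$ minimizes $p_L+\frac1{2\mu}\|\cdot-b\|^2$. By Theorem~\ref{thm:index} and Proposition~\ref{prop:value}, $p_L$ is convex. Hence $y^*\coloneqq(b-Ax^*)/\mu$ belongs to $\partial p_L(Ax^*)$, and $x^*$ minimizes $L-\ip{A^*y^*}{\cdot}$. With $v^*\coloneqq\tilde z+A^*y^*$, this reads
\begin{equation}\label{eq:growth}
f_{\lambda,v^*}(x)\ge f_{\lambda,v^*}(x^*)+\frac\gamma2\|x-x^*\|^2\qquad\forall\,x\in\bX.
\end{equation}
In particular, $x^*\in\Prox_{\lambda f}(v^*)$. As $Ax^*-b+\mu y^*=0$, the point $y^*$ is the unique minimizer of $\Phi_{\tilde z}+\frac\mu2\|\cdot\|^2$. For $x\in\Prox_{\lambda f}(\tilde z+A^*y)$, add $f_{\lambda,\tilde z+A^*y}(x^*)\ge f_{\lambda,\tilde z+A^*y}(x)$ to~\eqref{eq:growth}. We obtain
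\begin{equation}\label{eq:coco}
\ip{A(x-x^*)}{y-y^*}\ge\frac\gamma2\|x-x^*\|^2,
\end{equation}
which proves (ii).

\emph{Step 3: cutting planes.} An oracle call at $\tilde z+A^*y$ gives the vector
\[
g\coloneqq Ax-b+\mu y=A(x-x^*)+\mu(y-y^*).
\]
With $d\coloneqq\|y-y^*\|$, inequality~\eqref{eq:coco} and (ii) yield $\ip{g}{y-y^*}\ge\mu d^2$ and $\|g\|\le3d/\gamma$. Stop if $\|g\|\le\tau\coloneqq\mu\gamma\epsilon/4$. In that case $d\le\gamma\epsilon/4$, so $\|x-x^*\|\le\epsilon/2$. Otherwise,
\[
\frac{\ip{g}{y-y^*}}{\|g\|}\ge\frac{\mu\gamma^2\|g\|}9>\rho\coloneqq\frac{\mu\gamma^2\tau}9,
\]
so the half-space $\{y_1\mid\ip{g}{y_1-y}\le0\}$ contains $\bB_\rho(y^*)$.

Start from the ball of radius $\epsilon/\mu$ about the origin. It contains $\bB_\rho(y^*)$, since $\|y^*\|$ and $\rho$ are both at most $\epsilon/(2\mu)$. At each step, query the centroid of the current body and intersect the body with this half-space. By Gr\"unbaum's inequality~\cite{Grunbaum}, each cut retains at most the fraction $1-1/e$ of the volume. The ratio of the two radii is $36/(\mu\gamma)^3$, which proves (iii). The last assertion holds because $y$ solves~\eqref{eq:inclusion} for the data $(\tilde z,Ax)$.
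\end{proof}

For $f=\delta_\K$, we may take $\lambda_1=2\lambda$ and any $R\ge\dist(z,\F)+\epsilon$. With probability at least $1-\beta$, a total of $O\big(m\log\frac{nR}{\beta\epsilon}\big)$ projections onto $\K$ then gives a point satisfying
\begin{equation}\label{eq:task}
x\in\K,\qquad\|Ax-b\|\le\epsilon,\qquad\|x-z\|\le\dist(z,\K\cap\E)+3\epsilon.
\end{equation}
Using the ellipsoid method in Step~3 costs another factor of $m$ in oracle calls, and makes the number of additional arithmetic operations polynomial.

\subsection{A lower bound at the threshold}

Theorem~\ref{thm:alg} covers all systems of $m$ equations when $\kappa(\delta_\K)\ge m+1$. This condition cannot be relaxed by replacing the dual approach with a different black-box method.

\begin{theorem}[\bf Lower bound]\label{thm:lower}
Let $1\le m<n$ and $R,\epsilon>0$. There are an operator $A$ with $m$ orthonormal rows and a family of closed sets $\K\subset\R^n$ with projection oracles, such that the following holds for $z=0$ and $b=0$. Every member satisfies $\kappa(\delta_\K)=m$ and $\dist(z,\K\cap\E)\le R$. Any randomized algorithm that makes at most $T$ oracle calls, and achieves~\eqref{eq:task} with probability at least $1/2$ on every member, has
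\[
T\ge\frac12\Big(\frac R{6\epsilon}\Big)^{n-m}-1.
\]
\end{theorem}

\begin{proof}
Write $x=(u,w)\in\R^{n-m}\times\R^m$, and let $Ax=w$ and $\rho=2\epsilon$. For $a\in\R^{n-m}$ with $\|a\|\le R$, define
\[
C_a\coloneqq\{(u,0)\mid\|u-a\|\ge\rho\},\qquad\K_a\coloneqq\{x\mid\dist(x,C_a)\ge\rho\}.
\]
Here $\dist(x,C_a)^2=(\rho-\|u-a\|)_+^2+\|w\|^2$, so $\K_a\cap\E=\{(a,0)\}$.

We first compute the index. A point $v\notin\K_a\cup C_a$ has a unique nearest point $c\in C_a$. By the distance formula, $c+\rho(v-c)/\|v-c\|$ lies in $\K_a$. This is the unique point nearest to $v$ outside $\bB_\rho(c)$, and $\K_a$ misses that ball. So the projection of $v$ is unique. For $v=(u,0)\in C_a$, the projection set contains $\{(u,w)\mid\|w\|=\rho\}$, which has affine dimension $m$. If $\|u-a\|>\rho$, it contains nothing else, since any other point at distance $\rho$ from $v$ is strictly closer to a nearby point of $C_a$. Hence $\kappa(\delta_{\K_a})=m$.

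At a query $(u,w)$ with $\|u-a\|>\rho$, let the oracle return $(u,w)$ if $\|w\|\ge\rho$, return $(u,\rho w/\|w\|)$ if $0<\|w\|<\rho$, and return $(u,\rho e_1)$ if $w=0$. These answers are valid and do not depend on $a$. At other queries, it returns any projection. An output $(u,w)$ satisfying~\eqref{eq:task} must have $\|u-a\|<\rho$.

Let $a$ range over a maximal $3\rho$-separated subset of the closed ball of radius $R$. Comparing volumes shows that this set has $N\ge(R/(3\rho))^{n-m}$ elements, and each $u$ is within distance $\rho$ of at most one of them. Fix the random choices of the algorithm, and run it with the $a$-independent answers above. Its queries and its output come within distance $\rho$ of at most $T+1$ values of $a$. For all other $a$, the actual run is the same and it fails. Averaging over $a$ and the random choices gives $(T+1)/N\ge1/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

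The index $\kappa(f,A)$ decides whether the convex dual solves an affine-constrained proximal problem for all data. When it is positive, it also decides whether spurious local minimizers occur, gives the exact connectedness of the sublevel sets, and guarantees primal recovery from a proximal oracle. For arbitrary constraints, strong duality survives exactly one equation longer than the absence of spurious local minimizers.

These results concern all centers and right-hand sides at once. When the index is zero, as for low-rank projection with a prescribed diagonal, the dual can still be exact on a large set of inputs. Determining the size of that set under natural data models is not addressed here.

\begin{thebibliography}{99}
\small

\bibitem{AAC} G.~Alberti, L.~Ambrosio, and P.~Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.}, 76:421--435, 1992.

\bibitem{AT} A.~R. Alimov and I.~G. Tsar'kov. Connectedness and solarity in problems of best and near-best approximation. \emph{Russian Math. Surveys}, 71:1--77, 2016.

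\bibitem{Banchoff} T.~F. Banchoff. The spherical two-piece property and tight surfaces in spheres. \emph{J. Differential Geom.}, 4:193--205, 1970.

\bibitem{BCD} S.~Barov, J.~Cobb, and J.~J. Dijkstra. On closed sets with convex projections. \emph{J. London Math. Soc.}, 65:154--166, 2002.

\bibitem{Bial} A.~Bia{\l}o\.zyt. The tangent cone, the dimension and the frontier of the medial axis. \emph{NoDEA Nonlinear Differential Equations Appl.}, 30, 2023.

\bibitem{CR} T.~E. Cecil and P.~J. Ryan. \emph{Tight and Taut Immersions of Manifolds}. Pitman, 1985.

\bibitem{CDRS} V.~Chandrasekaran, T.~Duff, J.~I. Rodriguez, and K.~Shu. Lagrangian dual sections: A topological perspective on hidden convexity. arXiv:2510.06112, 2025.

\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Dubins} L.~E. Dubins. On extreme points of convex sets. \emph{J. Math. Anal. Appl.}, 5:237--244, 1962.

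\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

\bibitem{GP} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{GJK} E.~Gutkin, E.~A. Jonckheere, and M.~Karow. Convexity of the joint numerical range: Topological and differential geometric viewpoints. \emph{Linear Algebra Appl.}, 376:143--171, 2004.

\bibitem{HTTW} D.~Hou, T.~Tang, K.-C. Toh, and S.~Wang. On the efficient computation of proximal operators of affine-constrained nonconvex functions. arXiv:2602.23626, 2026.

\bibitem{Jensen} R.~Jensen. The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. \emph{Arch. Rational Mech. Anal.}, 101:1--27, 1988.

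\bibitem{LP} C.-K. Li and Y.-T. Poon. Convexity of the joint numerical range. \emph{SIAM J. Matrix Anal. Appl.}, 21:668--678, 2000.

\bibitem{LX} Y.~Li and W.~Xie. On the exactness of Dantzig--Wolfe relaxation for rank constrained optimization problems. arXiv:2210.16191, 2022.

\bibitem{Mignot} F.~Mignot. Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.}, 22:130--185, 1976.

\bibitem{Milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{RSW} A.~Ramachandran, K.~Shu, and A.~L. Wang. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596, 2023.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{SX} M.~Song and Y.~Xia. Linear programming on the Stiefel manifold. \emph{SIAM J. Optim.}, 34, 2024. arXiv:2301.06918.

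\bibitem{WK} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On semidefinite descriptions for convex hulls of quadratic programs. arXiv:2403.04752, 2024.

\end{thebibliography}

\end{document}
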